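# Evaluator Influence in LLM Leaderboards: Square-Root and Fourth-Root Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

The operator of a head-to-head leaderboard decides how much each category counts, and model developers invest in response. We ask how much control this gives the evaluator. We work in the leaderboard game of Raman, Fang, and Chen (2026), with Bradley–Terry comparisons and any production functions that meet their condition for equilibrium. We prove a contraction law for equilibrium winning margins whose constant is independent of the technologies. Shifting a fraction $\epsilon$ of the weight changes the win rates of fixed models by at most $\epsilon$. Once developers respond, the root-mean-square change has order up to $\sqrt\epsilon$, and the largest change for one of $N$ developers is $\Theta(\min\{\sqrt{N\epsilon},\epsilon^{1/4}\})$ in the worst case. For two developers with convex technologies, we characterize every possible response to the weights. We then let the evaluator hide the weights and send private hints. With $K$ categories, the lowest similarity it can induce among identical developers has order $1/\big(N(K^{1/(N-1)}-1)\big)$. Small reweightings can therefore have outsized effects, while secrecy does little against monoculture in a large field.

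## 1 Introduction

Head-to-head leaderboards aggregate comparisons over categories such as coding, math, and writing. The category weights determine both how existing models are scored and which models are worth building. Raman, Fang, and Chen (2026) formalize the second role as a game in which developers spend resources to raise their weighted win rate.

Their analysis holds the weights fixed and public. They suggest that an evaluator might steer competition through the weights, and that developers might differentiate in the absence of a common signal. Neither effect is quantified. Both appear to depend on production functions that the evaluator cannot see, and on chains of responses in which one developer's investment changes the incentives of all the others.

In this work, we ask how far an evaluator can move a leaderboard. We find that this question has sharp answers that require no knowledge of the production functions. They rest on an identity for Bradley–Terry comparisons that becomes visible when weights are replaced by their square roots.

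Our paper connects to work on conflict networks and benchmark design. Xu, Zenou, and Zhou (2022) study how shocks travel through interconnected contests, and Haupt et al. (2026) derive benchmark weights for a principal facing strategic investment. We give bounds that hold uniformly over technologies, together with constructions that match them.

Our contributions are:

1. We prove a contraction law that compares equilibria under any two choices of weights and information.
2. We derive a square-root law for average win-rate changes and a fourth-root law for the most exposed developer. For two developers, we characterize all possible responses.
3. We determine how much diversity secret weights can create among identical developers, up to absolute constants for every $N$ and $K$.

## 2 Model and Preliminaries

There are $N\ge2$ developers and $K$ categories. Developer $i$ chooses $x_i\in\mathcal X_i$, pays $c_i(x_i)\ge0$, and obtains capabilities $\theta_i=F_i(x_i)$. We call $y_{ik}=e^{\theta_{ik}}$ its *strength* in category $k$. Under Bradley–Terry comparisons, its win probability and *margin* against developer $j$ are

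$$p_{ijk}=\frac{y_{ik}}{y_{ik}+y_{jk}},\qquad m_{ijk}=2p_{ijk}-1.$$

Given weights $w\ge0$ with $\sum_kw_k=1$, its utility is $W_i-c_i(x_i)$, where

$$W_i=\frac1{N-1}\sum_{j\ne i}\sum_kw_kp_{ijk}.$$

We write $\operatorname{avg}_{i\ne j}$ for the average over ordered pairs. Square roots of vectors and the product $\odot$ are coordinatewise.

A game is **standard** if it meets the assumptions of Theorem 1 of Raman et al. That is, each $F_i:\mathbb R_+^K\to\mathbb R_+^K$ is twice continuously differentiable, the cost is $c(\|x_i\|_1)$ for a common convex, differentiable, strictly increasing $c$ with $c(0)=0$, and

$$-\nabla^2F_{ik}\succeq\nabla F_{ik}\nabla F_{ik}^\top\quad\text{for all }i,k.\tag{1}$$

Their curvature constant $\rho_\sigma$ equals $1$ for Bradley–Terry comparisons, and their theorem gives a pure equilibrium for every $w$. Condition (1) says exactly that strengths are concave in investment.

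More generally, a game is **regular** if action sets are convex, costs are continuous and convex, and strengths are continuous and concave. Standard games are regular. Developers may have different technologies, with arbitrary spillovers across categories.

An **environment** consists of a random weight vector and a private signal for each developer, with any joint distribution. In an equilibrium, each developer's action is a function of its signal, has finite expected cost, and maximizes expected utility. This includes mixed and correlated play. **Public weights** are the case of a fixed $w$ and no signals, where an equilibrium is a pure Nash equilibrium.

## 3 A Contraction Law for Equilibria

We first compare the outcomes of one game in two environments. Primes denote the second.

**Theorem 1 (Contraction).** *Take an equilibrium of a regular game in each of two environments, and draw the two outcomes independently. Then*

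$$\mathbb E\operatorname{avg}_{i\ne j}\sum_k\Big(\sqrt{w_k}\,m_{ijk}-\sqrt{w'_k}\,m'_{ijk}\Big)^2\le\mathbb E\sum_k\Big(\sqrt{w_k}-\sqrt{w'_k}\Big)^2.$$

If the models were fixed, this would follow from $|m_{ijk}|\le1$. The theorem says that the same bound survives all strategic responses. It involves no Lipschitz constant or strong-monotonicity modulus.

The proof moves each developer slightly toward its action in the other equilibrium. Costs cancel, and what remains in each battle is a combination of three squares (Appendix B.2). The curvature condition is sharp: if the right side of (1) is multiplied by any $\rho<1$, win rates can jump as the weights vary (Appendix A).

## 4 How Far Can Reweighting Move a Leaderboard?

In this section $w$ and $w'$ are public, and $W_i,W_i'$ are equilibrium win rates under them. Define

$$\delta=\|\sqrt w-\sqrt{w'}\|_2,\qquad d=\tfrac12\|w-w'\|_1,\qquad B=\sum_k\sqrt{w_kw'_k}.$$

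By Cauchy–Schwarz, $d\le\sqrt{1-B^2}\le\delta$.

An **$\epsilon$-reweighting** has the form $w'=(1-\epsilon)w+\epsilon v$ for a weight vector $v$. One example is giving weight $\epsilon$ to a new category. Then $d\le\epsilon$, $B\ge\sqrt{1-\epsilon}$, and $\delta\le\sqrt{2\epsilon}$. If the models stay fixed, no win rate changes by more than $\epsilon$.

### 4.1 Average Changes Follow a Square-Root Law

**Corollary 1 (Square-Root Law).** *In every regular game,*

$$\Big(\frac1N\sum_i(W_i'-W_i)^2\Big)^{1/2}\le\frac{\sqrt{1-B^2}+d}{2}.$$

*For an $\epsilon$-reweighting, this is at most $(\sqrt\epsilon+\epsilon)/2$.*

The proof is in Appendix B.3. The leading constant $1/2$ is optimal for regular games.

**Example 1 (A small category can have a large effect).** Let $N=K=2$ and $c_i(x_i)=x_i/2$. Developer 1 chooses $x_1\in(\frac12,1)$ and has strengths $(x_1,x_1-\frac12)$. Developer 2 chooses $x_2\in(0,\frac12)$ and has strengths $(x_2,\frac12-x_2)$. Thus training on the first category helps one developer in the second category and hurts the other.

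Let $w=(1-\epsilon,\epsilon)$ with $0<\epsilon<\frac12$, and let $s=\sqrt w$. At $x_1=(s_1+s_2)/2$ and $x_2=(s_1-s_2)/2$, the total strength in category $k$ is $s_k$. Both marginal win rates equal $\frac12$, so by concavity this is an equilibrium. It has

$$W_1=\tfrac12+\sqrt\epsilon\,\big(\sqrt{1-\epsilon}-\tfrac12\big).$$

Raising the second weight from nearly zero to 1% moves $W_1$ by about 4.95 percentage points. Corollary 1 caps the change at 5.5 points in every regular two-developer game.

### 4.2 A Single Developer Can Move by a Fourth Root

An average leaves room for one developer to absorb the whole effect. Corollary 1 bounds an individual change only by $\sqrt N\delta$, which is uninformative in a large field. We show that the effect can concentrate, but only up to a point.

**Theorem 2 (Fourth-Root Law).** *In every regular game, every developer satisfies*

$$|W_i'-W_i|\le17\min\{\sqrt N\,\delta,\ \sqrt\delta\}.$$

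*Conversely, there are absolute constants $c_0,\epsilon_0>0$ with the following property. For every $N\ge2$ and $0<\epsilon\le\epsilon_0$, there is a standard game in which an $\epsilon$-reweighting raises one developer's equilibrium win rate by at least*

$$c_0\min\{\sqrt{N\epsilon},\ \epsilon^{1/4}\}.$$

The worst case is therefore $\Theta(\min\{\sqrt{N\epsilon},\epsilon^{1/4}\})$. Taking $N=2$ shows that the exponent in Corollary 1 is also attained in standard games.

The construction is a cascade. A new category induces rivals to invest, and each rival's investment spills into its own niche. One generalist is thereby challenged in every niche at once. Its response spills into the main category, although its strength in the new category never changes.

For the upper bound, we show that many developers cannot pass through the same strength level in the same direction without violating a refinement of Theorem 1. Each developer's objective therefore changes by $O(\delta+1/N)$, and its best response changes by the square root of this (Appendices B.4 and B.5).

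### 4.3 Characterizing Responses for Two Developers

We next ask what else the model implies about responses to the weights. For two developers we obtain every implication.

**Theorem 3 (Possible Responses).** *Let $\mathcal W$ be a nonempty set of strictly positive weight vectors, and let $p:\mathcal W\to(0,1)^K$. The following are equivalent.*

1. *Some regular two-developer game has, for each $w\in\mathcal W$, an equilibrium in which developer 1's category win probabilities are $p(w)$.*
2. *Every cycle $w^1,\dots,w^T,w^{T+1}=w^1$ in $\mathcal W$, with $p^t=p(w^t)$, satisfies*
$$\sum_{t=1}^T\sum_k\sqrt{w_k^tw_k^{t+1}}\;p_k^{t+1}(1-p_k^t)\le\sum_{t=1}^T\sum_kw_k^tp_k^t(1-p_k^t).$$
3. *There is a convex $\Phi:\mathbb R^K\to\mathbb R$ such that, for all $w\in\mathcal W$,*
$$\sqrt w\odot p(w)=\arg\min_a\Big\{\Phi(a)+\tfrac12\|a-\sqrt w\|_2^2\Big\}.$$

Condition 2 is a test that uses only weights and win probabilities. It needs no data on spending or on absolute capability. Condition 3 says that two arbitrary technologies act through a single convex function. The proof shows that the same responses arise from a pair of Legendre-conjugate costs (Appendix B.6).

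## 5 Can Secret Weights Break Monoculture?

We now consider standard games with identical developers, $F_1=\dots=F_N$. With public weights these have an equilibrium in which all models coincide (Raman et al., Lemma 1). An evaluator might try to break this monoculture by randomizing the weights and telling developers different things.

We measure **similarity** by

$$S=\mathbb E\operatorname{avg}_{i\ne j}\sum_kw_k\,(1-m_{ijk}^2).$$

This equals $1$ exactly when all models almost surely agree in every category with positive weight. It is near $0$ when most battles are lopsided. Unlike cosine similarity, it is unchanged by shifting Elo scores.

The evaluator's uncertainty enters through

$$A_N=\sum_k\big(\mathbb E\,w_k^{1-1/N}\big)^{N/(N-1)},\qquad I=\mathbb E\sum_kw_k\log\frac{w_k}{\mathbb Ew_k}.$$

Here $I$ is the mutual information between $w$ and a category drawn from it. The quantity $-(N-1)\log A_N$ is Sibson's (1969) information of order $1-1/N$.

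**Theorem 4 (Floors on Similarity).** *For identical developers in a standard game, every equilibrium in every environment satisfies:*

- *(a) $S\ge A_2=\sum_k(\mathbb E\sqrt{w_k})^2$;*
- *(b) $S\ge A_N/(2N)$;*
- *(c) $S\ge\dfrac{4(1-2\gamma)^2}{I+3\log(1/\gamma)}-\dfrac2N$ whenever $N\ge4$ and $0<\gamma<\frac12$.*

*If $N=2$, $w$ has finite support, and $\sqrt{w_k}>\frac12\mathbb E\sqrt{w_k}$ almost surely for all $k$, then some such game attains equality in (a). It does so when $w$ is revealed to exactly one developer.*

The number $A_2$ is the expected cosine between $\sqrt w$ and an independent copy. Models are thus at least as similar as two independent draws of the weights. Under moderate uncertainty, the best guarantee for two developers is met by the simplest leak.

Let $S^*(N,K)$ be the infimum of $S$ over all such games, environments, and equilibria.

**Theorem 5 (Limits of Secrecy).** *Uniformly over $N,K\ge2$,*

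$$S^*(N,K)=\Theta\left(\frac1{N\,(K^{1/(N-1)}-1)}\right).$$

*If $K\to\infty$ and $N/\log K\to\infty$, then $S^*(N,K)=(4+o(1))/\log K$.*

Secrecy can reduce similarity to order $1/K$ with two developers and $1/\sqrt K$ with three. In a large field it cannot go below order $1/\log K$. Intuitively, information can spread developers over a capability range of length about $\log K$, and additional developers must share that range. The matching construction gives developers shortlists of different lengths, each containing the tested category (Appendices B.7 and B.8).

## 6 Discussion

**What should an evaluator check before reweighting?** Rescoring existing models can understate the effect of a change, giving order $\epsilon$ where the equilibrium effect has order $\sqrt\epsilon$ or $\epsilon^{1/4}$. It is also insufficient to examine only developers who are strong in the new category.

**Does secrecy protect diversity?** With identical technologies, its effect is limited by the real uncertainty in the weights. Signals alone cannot separate developers, since $A_2=1$ when $w$ is fixed.

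**Limitations.** Our results are worst-case statements for Bradley–Terry comparisons and one round of investment. The constants in Theorem 2 are not optimized, and its construction uses up to $\epsilon^{-1/2}+2$ categories. Example 1 and the converse in Theorem 3 use regular games that need not be standard. We do not characterize responses for $N\ge3$. Finally, $S$ registers differences in level as well as in profile.

## 7 Related Work

**Leaderboards.** The game is due to Raman et al. (2026). Their stability result perturbs production functions and assumes strong monotonicity. We perturb the evaluation and need only their existence condition. Oyarhoseini et al. (2026) measure the sensitivity of rankings to edits of the votes, with models fixed. Haupt et al. (2026) choose weights in a principal–agent model, and Dave et al. (2026) simulate private scoring weights.

**Contest Theory.** In terms of strengths, the game is a network of Tullock contests (Franke and Öztürk, 2015). The closest work is Xu et al. (2022), who use variational inequalities to obtain existence, uniqueness, and comparative statics. Dziubiński, Goyal, and Zhou (2025) characterize equilibria with spillovers between battles. Summing first-order conditions is a standard step in such games; see also Even-Dar, Mansour, and Nadav (2009). We are not aware of an earlier technology-free contraction or of the resulting exponents.

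**Convex Analysis.** Passing from a monotone relation to a nonexpansive map is an idea of Minty (1962). Theorem 3 uses the proximal maps of Moreau (1965) and the cyclic monotonicity theorem of Rockafellar (1966), in the spirit of Afriat (1967).

**Information Design.** Bounding outcomes across all information structures follows Bergemann and Morris (2016). Brooks and Du (2021) and Smolin and Yamashita (2022) certify such bounds through local deviations. The equilibrium attaining Theorem 4(a) is that of Wärneryd (2003), applied in each category. Our contribution there is the lower bound showing that it is extremal.

## 8 Conclusion

Under the curvature condition that guarantees equilibrium, an evaluator's influence can be bounded without knowing any developer's technology. Reweighting moves win rates by up to a square root on average and a fourth root individually. Secrecy can separate a few identical developers, but its power is only logarithmic in a large field.

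## A Weaker Curvature Allows Jumps

Fix $\rho\in(0,1)$ and let $a=1/\rho$. Take $N=K=2$, $c(s)=\lambda s$, and

$$F_1(x)=(a\log(1+\|x\|_1),\,0),\qquad F_2\equiv(\log M,\,0),\qquad M>\frac{a+1}{a-1}.$$

These satisfy (1) with its right side multiplied by $\rho$. Developer 2 invests nothing. Developer 1 maximizes $w_1G(s)-\lambda s$, where $G(s)=(1+s)^a/((1+s)^a+M)$.

Since $G''(0)>0$ and $G$ is bounded, $(G(s)-G(0))/s$ attains its maximum $\Gamma$ at some $s^*>0$. Set $\lambda=\Gamma/2$. For $w_1<\frac12$, the only optimum is $s=0$. For $w_1>\frac12$, any $s<s^*$ is worse than $s^*$, because $G(s^*)-G(s)\ge\Gamma(s^*-s)$. The win rate therefore jumps by at least $(G(s^*)-G(0))/2$ at $w_1=\frac12$.

## B Proofs

### B.1 A First-Order Inequality

**Lemma 1.** *In an equilibrium of a regular game, let $\xi\in\mathcal X_i$ be a fixed action with strengths $z$. Then*

$$\mathbb E\,\frac1{N-1}\sum_{j\ne i}\sum_kw_k\frac{y_{jk}(z_k-y_{ik})}{(y_{ik}+y_{jk})^2}\le c_i(\xi)-\mathbb Ec_i(x_i).$$

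*Proof.* Let $\varphi(\lambda)$ be $i$'s win rate at strengths $(1-\lambda)y_i+\lambda z$. The deviation $(1-\lambda)x_i+\lambda\xi$ gives at least these strengths and costs at most $(1-\lambda)c_i(x_i)+\lambda c_i(\xi)$. Hence

$$\mathbb E\,\frac{\varphi(\lambda)-\varphi(0)}\lambda\le c_i(\xi)-\mathbb Ec_i(x_i).$$

The function $\varphi$ is concave with values in $[0,1]$. Its difference quotients are therefore at least $-1$ and increase to $\varphi'(0)$ as $\lambda\downarrow0$. Monotone convergence gives the claim. ∎

### B.2 Proof of Theorem 1

Apply Lemma 1 in the first environment with $\xi=x_i'$, and in the second with $\xi=x_i$. Independence lets us do this for each realization of $\xi$ and then integrate. All integrands are bounded below. Adding the inequalities over $i$ cancels the costs.

Fix a pair $\{i,j\}$ and a category, drop the index $k$, and put $Y=y_i+y_j$ and $m=m_{ijk}$. Up to the common factor $1/(N-1)$, this battle contributes

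$$w\,\frac{y_jy_i'+y_iy_j'-2y_iy_j}{Y^2}+w'\,\frac{y_jy_i'+y_iy_j'-2y_i'y_j'}{Y'^2}.$$

We have $y_jy_i'+y_iy_j'=YY'(1-mm')/2$ and $2y_iy_j=Y^2(1-m^2)/2$. Twice the contribution is therefore

$$(1-mm')\Big(w\frac{Y'}Y+w'\frac Y{Y'}\Big)-w(1-m^2)-w'(1-m'^2).$$

This equals $(\sqrt w\,m-\sqrt{w'}\,m')^2-(\sqrt w-\sqrt{w'})^2+Q_{ijk}$, where

$$Q_{ijk}=(1-mm')\Big(\sqrt{wY'/Y}-\sqrt{w'Y/Y'}\Big)^2\ge0.$$

The expected sum of the contributions is nonpositive, so

$$\mathbb E\operatorname{avg}_{i\ne j}\sum_k\Big[\big(\sqrt{w_k}\,m_{ijk}-\sqrt{w'_k}\,m'_{ijk}\big)^2+Q_{ijk}\Big]\le\mathbb E\,\|\sqrt w-\sqrt{w'}\|_2^2.\tag{2}$$

Dropping $Q$ proves the theorem. ∎

### B.3 Proof of Corollary 1

Let $s=\sqrt w$ and $v=s\odot m_{ij}$, and define $s',v'$ likewise. Then $2(W_i-W_i')$ is the average over $j\ne i$ of

$$\langle s,v\rangle-\langle s',v'\rangle=\tfrac12\langle s+s',v-v'\rangle+\tfrac12\langle s-s',v+v'\rangle.$$

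The second term has absolute value at most $d$, since $|v_k+v_k'|\le s_k+s_k'$. By Theorem 1, the root mean square of the first term over pairs is at most

$$\tfrac12\|s+s'\|_2\|s-s'\|_2=\sqrt{1-B^2}.$$

Jensen's inequality and the triangle inequality finish the proof. ∎

### B.4 Proof of the Upper Bound in Theorem 2

Corollary 1 gives $|W_i'-W_i|\le\sqrt N\delta$, which settles the case $N\delta\le1$. Assume $N\delta>1$.

Let $V(x)$ be the win rate of action $x\in\mathcal X_i$ under $w$ against the first equilibrium's rivals. Define $V'(x)$ likewise for the second, and let $\eta=\sup_x|V(x)-V'(x)|\le1$.

**Step 1: few developers cross any interval.** Fix $k$ with $w_kw_k'>0$. Write $y_j=y_{jk}$ and $\tilde y_j=\sqrt{w_k/w_k'}\,y_{jk}'$. For a pair $j,l$, put $Y=y_j+y_l$ and $\tilde Y=\tilde y_j+\tilde y_l$. Then $Q_{jlk}=\sqrt{w_kw_k'}\,E_{jl}$, where

$$E_{jl}=\frac{2(y_j\tilde y_l+y_l\tilde y_j)(\tilde Y-Y)^2}{Y^2\tilde Y^2}.$$

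Let $\bar E_k$ be the average of $E_{jl}$ over pairs. By (2), $\sum_k\sqrt{w_kw_k'}\,\bar E_k\le\delta^2$.

Fix $b>0$. Let $\ell_j\in[0,1]$ be the fraction of $[b,2b]$ that lies between $y_j$ and $\tilde y_j$. We claim that two developers moving in the same direction satisfy

$$\ell_j\ell_l\le18E_{jl}.$$

By scale invariance and symmetry, we may assume that $b=1$, both move up, and $\ell_j\ell_l>0$. Then $Y\le4$, $\tilde y_j,\tilde y_l\ge1$, and $\tilde Y-Y\ge\ell_j+\ell_l$. Hence

$$E_{jl}\ge\frac2Y\Big(1-\frac Y{\tilde Y}\Big)^2\ge\frac12\Big(\frac{\ell_j+\ell_l}6\Big)^2\ge\frac{\ell_j\ell_l}{18}.$$

If $\Sigma$ is the sum of $\ell_j$ over developers moving in one direction, then $\Sigma^2\le\Sigma+18N^2\bar E_k$. Adding the two directions gives

$$\sum_j\ell_j\le2+2N\sqrt{18\bar E_k}.$$

**Step 2: the objective changes little.** For an own strength $u>0$, let $\pi(y)=u/(u+y)$. On $[b,2b]$ with $b=2^nu$, we have $b|\pi'|\le2^n/(1+2^n)^2$. These bounds sum to less than $2$ over $n\in\mathbb Z$. Step 1 therefore gives

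$$\frac1{N-1}\sum_{j\ne i}|\pi(y_j)-\pi(\tilde y_j)|\le\frac8N+34\sqrt{\bar E_k}.$$

Also $|\pi(ty)-\pi(y)|\le1-t$ for $t\le1$. With $s=\sqrt w$, this yields

$$|\pi(\tilde y_j)-\pi(y_{jk}')|\le\frac{|s_k-s_k'|}{\max(s_k,s_k')}.$$

Multiply both bounds by $\omega_k=\min(w_k,w_k')$ and sum over $k$. Cauchy–Schwarz gives $\sum_k\omega_k\sqrt{\bar E_k}\le\delta$ and $\sum_ks_k|s_k-s_k'|\le\delta$. The weight not covered by $\omega$ changes $V-V'$ by at most $d\le\delta$. Thus

$$\eta\le36\delta+8/N\le44\delta.$$

**Step 3: the best response changes by a square root.** Let $\Delta=V(x_i')-V(x_i)$. Suppose strengths $y$ and $y'$ win with probabilities $p$ and $q$ against a strength $v$. Then

$$\frac{v(y'-y)}{(y+v)^2}=(q-p)+\frac{(q-p)^2}{1-q}\ge(q-p)+(q-p)^2.$$

Lemma 1 and Jensen's inequality give $c_i(x_i')-c_i(x_i)\ge\Delta+\Delta^2$. Optimality in the second equilibrium gives

$$c_i(x_i')-c_i(x_i)\le V'(x_i')-V'(x_i)\le\Delta+2\eta.$$

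So $\Delta^2\le2\eta$, and $|W_i'-W_i|\le\sqrt{2\eta}+\eta\le(1+\sqrt2)\sqrt{44\delta}\le17\sqrt\delta$. ∎

### B.5 Proof of the Lower Bound in Theorem 2

Assume $\epsilon\le\frac14$, and let $G=\min\{N-1,\lfloor\epsilon^{-1/2}\rfloor\}$. Single out a target developer. From its rivals, form $G$ groups of size $\lfloor(N-1)/G\rfloor$. Each group is a fraction $f$ of the rivals, where $\frac12\le Gf\le1$. Set

$$\nu=\frac\epsilon{64f},\qquad\zeta=\frac f{200},\qquad\tau=\frac{\sqrt{G\epsilon}}{512}.$$

Note that $G\nu\le G^2\epsilon/32\le1/32$.

There is a main category, one niche per group, and a new category. The weights $w$ put $1-G\nu$ on the main category and $\nu$ on each niche. The weights $w'$ multiply these by $1-\epsilon$ and put $\epsilon$ on the new category.

The cost is $\|x_i\|_1$. Developer $i$'s effort is $t=\|x_i\|_1/M_i$, for a constant $M_i>0$ chosen below. Strengths are $1/\zeta$ times the following entries, so the game is standard.

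| Developer | Main | Niche $r$ | New |
|---|---|---|---|
| Target | $1+\tau t$ | $16(1+t)$ | $2$ |
| Member of group $r$ | $1$ | $1+31t$ | $1+t$ |
| Member of another group | $1$ | $\zeta$ | $1+t$ |
| Leftover rival | $1$ | $\zeta$ | $2$ |

Leftover rivals never invest. We want everyone else to choose $t=0$ under $w$ and $t=1$ under $w'$. Let $M_i^0$ and $M_i^1$ be $\partial W_i/\partial t$ at these two profiles, and set $M_i=M_i^1$. By concavity, both profiles are equilibria provided that $M_i^1\ge M_i^0$.

For a group member,

$$M_i^0\le31\nu(f/4+\zeta)\le8\nu f=\epsilon/8.$$

The new category alone contributes $\epsilon/8$ to $M_i^1$.

For the target, let $\Lambda=G\nu f=G\epsilon/64$. Then

$$M_i^0\le(1-G\nu)\frac\tau4+\frac\Lambda{16},\qquad M_i^1\ge(1-\epsilon)\Big[(1-G\nu)\frac\tau{(2+\tau)^2}+\frac\Lambda8\Big].$$

Since $(2+\tau)^{-2}\ge(1-\tau)/4$, we get

$$M_i^1-M_i^0\ge\frac\Lambda{32}-\frac{\tau(\epsilon+\tau)}4\ge0.$$

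The last step uses $\tau\epsilon\le G\epsilon/1024$ and $\tau^2\le G\epsilon/1024$.

Measured with $w$, the target gains at least $\tau/6$ in the main category and loses at most $\Lambda$ in the niches. Switching to $w'$ costs it at most $\epsilon$. Its total gain is at least

$$\frac{\sqrt{G\epsilon}}{3072}-2G\epsilon.$$

Since $G\epsilon\le\sqrt\epsilon$, this is at least $\sqrt{G\epsilon}/4000$ for $\epsilon$ below an absolute constant. Finally, $G\ge\frac12\min\{N,\epsilon^{-1/2}\}$. ∎

### B.6 Proof of Theorem 3

Let $a^w=\sqrt w\odot p(w)$ and $b^w=\sqrt w-a^w$. Condition 2 reads $\sum_t\langle b^t,a^{t+1}-a^t\rangle\le0$, which is cyclic monotonicity of the pairs $(a^w,b^w)$.

**1 implies 2.** Let $Y^t$ be the vector of total strengths under $w^t$, and let $c_i^t$ be the costs paid. Put $r=t+1$. Apply Lemma 1 to developer 1 at $t$, moving toward its action at $r$. Apply it also to developer 2 at $r$, moving toward its action at $t$. The sum is

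$$\sum_kp_k^r(1-p_k^t)\Big(w_k^t\frac{Y_k^r}{Y_k^t}+w_k^r\frac{Y_k^t}{Y_k^r}\Big)-\langle a^t,b^t\rangle-\langle a^r,b^r\rangle\le(c_1^r-c_2^r)-(c_1^t-c_2^t).$$

By the AM–GM inequality, the first sum is at least $2\langle a^r,b^t\rangle$. Summing around the cycle gives condition 2.

**2 implies 3.** Rockafellar's theorem states that a cyclically monotone set lies in the subdifferential of a proper closed convex function $\Phi_0$. Put

$$\Phi(a)=\sup_{w\in\mathcal W}\{\Phi_0(a^w)+\langle b^w,a-a^w\rangle\}.$$

This agrees with $\Phi_0$ at every $a^w$, and it is finite because its slopes are bounded. Thus $\sqrt w-a^w\in\partial\Phi(a^w)$, which is the optimality condition for the minimization in condition 3.

**3 implies 1.** We have $b^w\in\partial\Phi(a^w)$, and so $a^w\in\partial\Phi^*(b^w)$ for the conjugate $\Phi^*$. Let both developers choose strengths directly in $(0,\infty)^K$.

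Let $c_1$ be the supremum of these supporting affine functions of $\Phi$, and let $c_2$ be the corresponding supremum for $\Phi^*$. Both are finite, convex, and nondecreasing. Subtract their values at $0$ to make them nonnegative.

At strengths $(a^w,b^w)$, total strength is $\sqrt w$. The gradients of the two win rates are then $b^w\in\partial c_1(a^w)$ and $a^w\in\partial c_2(b^w)$. By concavity this is an equilibrium, and its win probabilities are $p(w)$. ∎

### B.7 Proof of Theorem 4

For each realization and category, define

$$\kappa_k=\operatorname{avg}_{i\ne j}\frac{4y_{ik}y_{jk}}{(y_{ik}+y_{jk})^2},\qquad h_k=\operatorname{avg}_{i\ne j}\frac2{y_{ik}+y_{jk}},\qquad\bar y_k=\frac1N\sum_iy_{ik}.$$

Let $R_k=\bar y_kh_k$. Then $S=\mathbb E\sum_kw_k\kappa_k$, and $R_k\ge1$ by Jensen's inequality. We first show that

$$\sum_k\big(\mathbb E\sqrt{w_kR_k}\big)^2\le S.\tag{3}$$

For $b\in\mathbb R_+^K$, let $\xi$ maximize $\frac14\sum_kb_kF_k(x)-c(\|x\|_1)$, and let $z$ be its strengths. A maximizer exists because $F$ grows at most logarithmically and $c$ at least linearly. Moving from $\xi$ toward $x_i$, as in Lemma 1, gives

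$$\tfrac14\sum_kb_k(y_{ik}/z_k-1)\le c(\|x_i\|_1)-c(\|\xi\|_1).$$

Take expectations, add Lemma 1, and average over $i$. This gives

$$\mathbb E\sum_k\big(w_kz_kh_k+b_k\bar y_k/z_k\big)\le S+\sum_kb_k.$$

The left side is at least $2\sum_k\sqrt{b_k}\,\mathbb E\sqrt{w_kR_k}$. Taking $b>0$ shows that these expectations are finite. Taking $\sqrt{b_k}=\mathbb E\sqrt{w_kR_k}$ then gives (3).

**Part (a).** Use $R_k\ge1$ in (3).

For the equality case, take $c(s)=s$ and $F_k(x)=\log(1+Mx_k)$, and measure strengths in units of $M$. The uninformed developer chooses $v_k=(\mathbb E\sqrt{w_k})^2/4$. The informed developer chooses $u_k=\sqrt{w_kv_k}-v_k>0$. These strengths are feasible for large $M$.

We have $(u_k+v_k)^2=w_kv_k$ and $\mathbb Eu_k=v_k$. Both first-order conditions follow:

$$\frac{w_kv_k}{(u_k+v_k)^2}=1,\qquad\mathbb E\,\frac{w_ku_k}{(u_k+v_k)^2}=1.$$

Moreover, $S=4\sum_k\mathbb Eu_k=A_2$.

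**Part (b).** The case $N=2$ follows from (a), so let $N\ge3$. Fix a realization and category, and sort so that $y_1\ge\dots\ge y_N$. Since $4t/(1+t)^2\ge t$ on $[0,1]$, the adjacent pairs among the top $N-1$ and the AM–GM inequality give

$$\kappa\ge\frac{N-2}{\binom N2}\Big(\frac{y_{N-1}}{y_1}\Big)^{1/(N-2)}.$$

The top developer and the bottom pair give $R\ge y_1/\big(N\binom N2y_{N-1}\big)$. Therefore

$$(\kappa^{N-2}R)^{1/(N-1)}\ge\frac2N\cdot\frac{N-2}{N-1}\cdot\big(N(N-2)\big)^{-1/(N-1)}\ge\frac1{2N}.$$

The last step is direct for $N=3$. For $N\ge4$, it follows from $(N-1)^{-2/(N-1)}\ge e^{-2/e}$.

Hölder's inequality, applied to $(w_k\kappa_k)^{(N-2)/N}(\sqrt{w_kR_k})^{2/N}$, now gives

$$\frac1{2N}\big(\mathbb Ew_k^{1-1/N}\big)^{\frac N{N-1}}\le\big(\mathbb Ew_k\kappa_k\big)^{\frac{N-2}{N-1}}\Big(\big(\mathbb E\sqrt{w_kR_k}\big)^2\Big)^{\frac1{N-1}}.$$

Sum over $k$. By the weighted AM–GM inequality and (3), the right side sums to at most $S$.

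**Part (c).** Keep the ordering and put $n=N-1$. Let $T$ be a random variable with

$$\Pr(T>t)=\frac1n\sum_{i\le n}e^{-y_it}.$$

If $\varphi$ is the density of $\log T$, direct integration gives

$$\tilde\kappa:=4\int\varphi^2=\frac1{n^2}\sum_{i,j\le n}\frac{4y_iy_j}{(y_i+y_j)^2}.$$

Removing the diagonal shows that $\kappa\ge(n\tilde\kappa-1)/N\ge\tilde\kappa-2/N$.

The lower tail satisfies $\Pr(T\le t)\le tN\bar y/n$. For the upper tail, we use $1/(2y_i)\le1/(y_i+y_N)$ to get

$$t\Pr(T>t)^2\le\int_0^\infty\Pr(T>s)^2\,ds=\frac1{n^2}\sum_{i,j\le n}\frac1{y_i+y_j}\le\frac{Nh}{2n}.$$

Hence $T$ lies in $[\gamma n/(N\bar y),\,Nh/(2n\gamma^2)]$ with probability at least $1-2\gamma$. For $N\ge4$, the ratio of these endpoints is at most $R/\gamma^3$. Cauchy–Schwarz for $\varphi$ then gives

$$\kappa\ge\frac{4(1-2\gamma)^2}{\log R+3\log(1/\gamma)}-\frac2N.\tag{4}$$

Write $\langle Z\rangle=\mathbb E\sum_kw_kZ_k$, which is an expectation under a probability measure, and let $\bar w=\mathbb Ew$. By Cauchy–Schwarz and (3),

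$$\big\langle\sqrt{R\bar w/w}\big\rangle=\sum_k\sqrt{\bar w_k}\,\mathbb E\sqrt{w_kR_k}\le1.$$

Jensen's inequality gives $\langle\log R\rangle\le I$. The right side of (4) is convex and decreasing in $\log R$, so averaging (4) proves (c). ∎

### B.8 Proof of Theorem 5

Let $D=N(K^{1/(N-1)}-1)$, and note that $D\ge\log K$.

**Lower bounds.** We have $I\le\log K$ and

$$A_N\ge\sum_k(\mathbb Ew_k)^{N/(N-1)}\ge K^{-1/(N-1)}.$$

If $N\ge2(\log K+6)$, Theorem 4(c) with $\gamma=e^{-2}$ gives $S\ge1/(\log K+6)=\Omega(1/D)$. Otherwise $K^{1/(N-1)}$ is bounded away from $1$, and Theorem 4(b) gives $S=\Omega(1/D)$.

In the asymptotic regime, Theorem 4(c) gives $\liminf S^*\log K\ge4(1-2\gamma)^2$ for every $\gamma$.

**Construction.** Fix $q>1$ and $2\le L\le N$. Divide the developers as evenly as possible into levels $l=1,\dots,L$, and let $u_l=q^{L+1-l}$. For a developer $i$ at level $l$, put

$$T_l=\sum_{j\ne i}\frac{u_lu_{l(j)}}{(u_l+u_{l(j)})^2},\qquad\mu_l=\frac{T_l}{(N-1)u_l}.$$

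Set $n_1=1$ and $n_{l+1}=\lceil n_l\mu_{l+1}/\mu_l\rceil$. Then $\mu_l/n_l$ is nonincreasing in $l$, and induction gives

$$n_l\le\mu_l\sum_{l'\le l}\frac1{\mu_{l'}}\le K_0:=\frac{T_{\max}}{T_{\min}}\cdot\frac{q^L}{q-1}.$$

Choose a smooth convex $\psi$ on $[1,\infty)$ with $\psi(1)=0$, $\psi'>0$, and $\psi'(u_l)=\mu_l/n_l$. The game with $F_k(x)=\log\psi^{-1}(x_k)$ and $c(s)=s$ is standard.

Suppose $K\ge K_0$. The evaluator puts all weight on one uniformly random category. It shows each developer at level $l$ a uniformly random list of $n_l$ categories containing the tested one. That developer buys strength $u_l$ in every listed category and invests nothing elsewhere.

Each listed category is the tested one with conditional probability $1/n_l$. In that event, every rival $j$ has strength $u_{l(j)}$ there. The marginal return is thus $\mu_l/n_l=\psi'(u_l)$. By concavity this is an equilibrium, and it has

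$$S\le\frac{4T_{\max}}{N-1}.$$

**Many categories.** Suppose $K\ge18\cdot2^{N-1}$. Take $L=N$ and $q=(K/18)^{1/(N-1)}\ge2$. Then $T_{\max}\le4/q$ and $T_{\min}\ge4/(9q)$, so $K_0\le18q^{N-1}=K$. We obtain $S\le16/((N-1)q)=O(1/D)$.

**Many developers.** For a fixed $q$, comparison with an integral gives

$$T_{\max}\le\lceil N/L\rceil\Big(\frac14+\frac1{\log q}\Big).$$

An adjacent level gives $T_{\min}\ge\lfloor N/L\rfloor\,q/(1+q)^2$. Hence $K_0\le C_qq^L$ for a constant $C_q$. For large $K$, take $L=\min\{N,\lfloor\log_q(K/C_q)\rfloor\}$. Then

$$S\le\frac{\lceil N/L\rceil}{N-1}\Big(1+\frac4{\log q}\Big).$$

If $K<18\cdot2^{N-1}$, choose $q=2$. Then $L\ge\log_2K-O(1)$ and $D=O(\log K)$, so $S=O(1/D)$. For bounded $K$, the bound $S\le1$ suffices.

Finally, if $K\to\infty$ and $N/\log K\to\infty$, the last display gives $\limsup S^*\log K\le4+\log q$. Letting $q\downarrow1$ completes the proof. ∎
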